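# IDLE NODES CAN SPEED UP CONSENSUS: EXACT CONVERGENCE FACTORS FOR DESIGNED IDLING SCHEDULES WITH DAMPED STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Idling of nodes was introduced in distributed first and second order methods to make iterations cheaper. We ask whether it can also make them fewer. We fix a connected network of $N$ nodes and its weights, and assume that the iteration matrix with all nodes working is positive definite. At each iteration, a designer chooses the working nodes and a step size no larger than the nominal one. For consensus, we find the optimal asymptotic convergence factor on every network. It is the geometric mean of the $\ell$ largest nontrivial eigenvalues of the iteration matrix, where $\ell=1$ on a path, $\ell=2$ on a cycle, $\ell=N-2$ on any other bipartite network, and $\ell=N-1$ otherwise. For quadratic costs with a common minimizer, idling cannot help if the local Hessians commute. Under explicit open conditions on the Hessians, and with a node of degree at least three, the optimal factor is the geometric mean of all eigenvalues. Finally, on a family of barbell networks, idling with no change of step size reduces the time to reach $\epsilon$-consensus from $\Theta(N^2\log(1/\epsilon))$ to an optimal $\Theta(N^2+\log(1/\epsilon))$.

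***Index Terms***— Distributed optimization, idling schedule, consensus, convergence rate, lower spectral radius.

## 1. INTRODUCTION

We study methods in which $N$ networked nodes minimize a sum of local costs while some nodes stay idle. An idle node keeps its estimate, and its links are unused. This mechanism was proposed for the distributed gradient method in [1] and extended to a second order method in [2, 3]. Those works show that, when the activation probability grows to one fast enough, convergence remains linear, and the gradient method essentially keeps the convergence factor of the fully working network.

In this paper, we ask whether that factor is the right benchmark: *what is the smallest convergence factor that an idling schedule can achieve?* The setting of [2] suggests that nothing can be gained. Its weight matrix $W$ is positive definite, so no mode overshoots, and idling can only increase the iteration matrix in the positive semidefinite order. Each iteration with idle nodes therefore reduces the error no more than a full iteration would.

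Sequences of iterations behave differently, much as in a countercurrent heat exchanger. Two groups of nodes that average across a bottleneck approach a common value only asymptotically. If parts of a group take turns being idle, the two group averages can cross in finite time. At the crossing, the remaining error lies in modes that decay quickly.

Specifically, we let a designer choose the working nodes and damp the step size. Damping alone gives no gain. For consensus, Theorem 1 gives the optimal factor for every connected network and all weights with a positive definite iteration matrix. Except on paths and cycles, the factor is a geometric mean over essentially the whole spectrum, and so it can stay bounded away from one as the spectral gap vanishes. Theorem 2 gives corresponding results for two classes of quadratic costs with a common minimizer. Theorem 3 gives an explicit, order-optimal schedule without damping on barbell networks. The schedules are designed centrally from the weights, and in Theorem 2 also from the Hessians. They do not depend on the initial point.

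The closest work on consensus is [4], which asks for the best switching law among given protocols, for a given initial state and horizon. It derives a maximum principle, solves the two-agent case, and shows by example that switching can beat each individual protocol. Reference [5] optimizes the order in which links are used. Acceleration is also possible with redesigned weights [6] or additional memory [7], neither of which is available here. We know of no earlier determination of the optimal factor for general networks.

The optimal factor is a lower spectral radius, a quantity that is not computable for general matrix families (see [8]). Bochi and Morris [8] express its lower limit *under perturbations of the family* through an exterior power. Our doubling step $P\mapsto PUP$ is their idea. Here it must be carried out without perturbing the family, and the resulting quantity must be evaluated. Invariant cones in exterior powers are used to study controllability in [9]. Paths, cycles and bipartite graphs arise as the exceptional graphs for sign balance of exterior powers in [10], whose sign patterns we also use. Our lower bound is a censoring inequality in the spirit of [11], proved with a logarithmic functional of the kind used in [12].

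Section 2 gives the model. Sections 3 and 4 state the results for consensus and for quadratic costs, and Section 5 proves them. Section 6 treats the barbell, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_i(\cdot)$ and $\sigma_i(\cdot)$ are the $i$-th largest eigenvalue and singular value, and $\succeq$ is the semidefinite order. A matrix is *nonnegative* if its entries are. We write $e_i$ for a coordinate vector and $\mathbf 1_S$ for the indicator of $S$. The exterior power $\wedge^qP$ is the matrix of $q\times q$ minors of $P$. It is multiplicative in $P$, and its two largest singular values are $\sigma_1\cdots\sigma_q$ and $\sigma_1\cdots\sigma_{q-1}\sigma_{q+1}$.

## 2. MODEL AND IDLING SCHEDULES

**Optimization model.** The nodes minimize $\sum_i f_i(x)$ over $\mathbb R^d$, where
$$f_i(x)=\tfrac12(x-a_i)^\top B_i(x-a_i),\qquad 0\prec\mu I\preceq B_i\preceq LI .$$

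**Network model.** The graph $\mathcal G=(\mathcal V,E)$ is simple and connected, with $N\ge2$ nodes and neighborhoods $\Omega_i$. The matrix $W$ is symmetric and stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly when $\{i,j\}\in E$. Let $w_{\max}=\max_iW_{ii}$. For $S\subseteq\mathcal V$, let
$$\mathcal L_S=\sum_{\{i,j\}\in E,\ i,j\in S}W_{ij}(e_i-e_j)(e_i-e_j)^\top .$$

**Idling schedules.** Fix $\alpha\ge0$ and a nominal step size $\bar\beta>0$. A *schedule* is a sequence of pairs $(S_k,\beta_k)$ with $S_k\subseteq\mathcal V$ and $\beta_k\in[0,\bar\beta]$. Nodes outside $S_k$ keep their estimates, and each $i\in S_k$ sets
$$x_i^{(k+1)}=x_i^{(k)}-\beta_kA_i^{-1}\Big[\alpha\nabla f_i(x_i^{(k)})+\sum_{j\in\Omega_i\cap S_k}W_{ij}\big(x_i^{(k)}-x_j^{(k)}\big)\Big].\tag{1}$$
The *first order method* has $A_i=I$. The *second order method* has $A_i=\alpha B_i+(1-W_{ii})I$, as in Algorithm 1 of [2] with $\Lambda_i^{(k)}=0$. Since our activations are not random, we omit the division of the gradient by the activation probability. An iteration is *full* if $(S_k,\beta_k)=(\mathcal V,\bar\beta)$.

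Let $A$ be block diagonal with blocks $A_i$. Let $B_S$ be block diagonal with blocks $B_i$ for $i\in S$ and zero elsewhere. Put
$$H_S=A^{-1/2}(\mathcal L_S\otimes I+\alpha B_S)A^{-1/2},\qquad M=I-\bar\beta H_{\mathcal V}.$$
*We assume throughout that $M\succ0$.* For the first order method with $\bar\beta=1$, this holds if $W\succ0$ and $\alpha<\lambda_N(W)/L$. For the second order method it holds if $\bar\beta<1/2$, because $H_{\mathcal V}\preceq2I$. Since $0\preceq H_S\preceq H_{\mathcal V}$, we have
$$0\prec M\preceq I-\beta H_S\preceq I,\qquad \beta\in[0,\bar\beta].\tag{2}$$

**Convergence factor.** In the coordinates $A^{1/2}x$, a schedule of length $k$ multiplies the difference of two runs by
$$P=(I-\beta_{k-1}H_{S_{k-1}})\cdots(I-\beta_0H_{S_0}).$$
There are two regimes.

- For $\alpha=0$, (1) is a consensus iteration that preserves $\sum_iA_ix_i$. Coordinates decouple, so we take $d=1$. The error lies in $\mathcal X=(A^{1/2}\mathbf 1_{\mathcal V})^\perp$, of dimension $n=N-1$.
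- For $\alpha>0$, we take $\mathcal X=\mathbb R^{Nd}$ and $n=Nd$. If all $a_i$ equal $x^\star$, then $P$ propagates the error from $x^\star$. For different $a_i$, it describes only how fast the initial point is forgotten.

Unless stated otherwise, matrices are restricted to $\mathcal X$. The *optimal factor* is $r^\star=\inf\|P\|^{1/k}$, taken over all finite schedules. Since a finite schedule can be repeated, $r^\star$ is also the infimum of the asymptotic factors of infinite schedules. Let $r(\beta)$ be the same infimum over schedules with constant step size $\beta_k\equiv\beta$.

Let $0<\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $H_{\mathcal V}$, and set
$$\nu_i=1-\bar\beta\gamma_i,\qquad g_\ell=(\nu_1\cdots\nu_\ell)^{1/\ell}.$$
Without idling, the best factor is $g_1=\nu_1$, whether or not the steps are damped. We say that the method has *index* $\ell$ if the following three statements hold.

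**(i)** Every schedule of length $k$ satisfies $\|P\|\ge g_\ell^k$.

**(ii)** For every $\eta>0$ there is a $K$ such that, for all large $k$, some schedule of length $k$ with at most $K$ non-full iterations satisfies $\|P\|\le(g_\ell+\eta)^k$.

**(iii)** As $\beta\to0$, we have $r(\beta)=1-\beta(\gamma_1+\dots+\gamma_\ell)/\ell+o(\beta)$.

In particular, index $\ell$ implies $r^\star=g_\ell$.

## 3. CONSENSUS ITERATION

We first take $\alpha=0$. A connected graph that is neither a path nor a cycle has a node of degree at least three, and we call it *branching*.

**Theorem 1** *Let $\alpha=0$ and $M\succ0$. Both the first and the second order method have index*
$$\ell=\begin{cases}1,&\mathcal G\text{ is a path},\\ 2,&\mathcal G\text{ is a cycle},\\ N-2,&\mathcal G\text{ is branching and bipartite},\\ N-1,&\mathcal G\text{ is branching and not bipartite.}\end{cases}$$

For the first order method with $\bar\beta=1$, Theorem 1 gives
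$$r^\star=(\det W)^{1/(N-1)}$$
on every branching, non-bipartite network, in place of $\lambda_2(W)$. On every branching network, the arithmetic–geometric mean inequality gives $r^\star\le w_{\max}+1/(N-2)$.

For example, take the weights $W_{ij}=1/(1+2\max\{d_i,d_j\})$ used in [2], where $d_i$ is the degree of node $i$. On a path, $r^\star=\lambda_2(W)=1-\Theta(N^{-2})$. If one leaf is attached to an interior node, then $\lambda_2(W)$ is still $1-\Theta(N^{-2})$, but $r^\star\le3/5+O(1/N)$.

By (ii), any factor above $r^\star$ is attained with a number of non-full iterations that does not grow with the horizon. By (iii), damping is unnecessary to first order when the step size is small.

The activations do have to be designed. With the independent activations of [2], the first order method has $\mathbb E[P]=\prod_{t<k}(I-p_t^2\mathcal L_{\mathcal V})$, and so $\mathbb E\|P\|\ge\lambda_2(W)^k$.

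The gain also concerns only high accuracy. For $0\preceq G\preceq I$, expanding the square gives
$$\|(I-G)y-\phi\|^2\le\|y-\phi\|^2+\phi^\top G\phi .$$
Start a run at a unit top eigenvector $\phi$ of $M$ and apply this at each iteration. It follows that $\|P\|\ge1-\sqrt{k(1-\nu_1)}$ for every schedule. Thus the spectral gap still forces an initial delay.

## 4. FIRST AND SECOND ORDER METHODS WITH QUADRATIC COSTS

Now let $\alpha>0$. Let $v_i^1,\dots,v_i^d$ be orthonormal eigenvectors of $B_i$, in order of increasing eigenvalue. We use the following conditions.

**(C1)** The network is branching, each $B_i$ has simple eigenvalues, and $\langle v_i^s,v_j^{s'}\rangle\ne0$ for all $\{i,j\}\in E$ and all $s,s'$.

**(C2)** Over the edges $\{i,j\}$ of some cycle, $\prod\langle v_i^1,v_j^1\rangle<0$.

**(C3)** Over the edges $\{i,j\}$ of some cycle, $\prod\big(-\langle v_i^d,v_j^d\rangle\big)<0$.

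These conditions do not depend on the signs of the eigenvectors, and they persist under small changes of the Hessians. For an example with $d=2$, take a 4-cycle whose vectors $v_i^1$ have angles $0^\circ,45^\circ,90^\circ,135^\circ$, and attach to the first node a leaf with angle $45^\circ$.

**Theorem 2** *Let $\alpha>0$ and $M\succ0$. The following holds for both methods.*

*(a) If the $B_i$ commute, the index is $1$.*

*(b) Under (C1)–(C3), the index is $Nd$, so that $r^\star=(\det M)^{1/(Nd)}$.*

For the first order method with $\bar\beta=1$, the fully working network has factor $\nu_1\ge1-\alpha L$. In case (b), $r^\star\le\operatorname{tr}M/(Nd)\le w_{\max}$, however small $\alpha$ is. Recall that this is a rate of convergence to the solution when the local minimizers coincide. We do not claim faster convergence to the solution when they differ.

## 5. INTERMEDIATE RESULTS AND PROOFS

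### 5.1. A censoring inequality

**Lemma 1** *Let $Q,Q_1,\dots,Q_k$ be symmetric nonnegative matrices with $Q_t\succeq Q\succ0$ for all $t$. Then $\|Q_k\cdots Q_1\|\ge\|Q\|^k$.*

*Proof.* Let $c=\|Q\|$, and let $\phi\ge0$ be a unit Perron vector of $Q$. Then $Q_t\succeq c\phi\phi^\top$. We show that $\phi^\top Q_k\cdots Q_1\phi\ge c^k$. Restricting all matrices to the support of $\phi$ can only decrease the left side, so we may assume $\phi>0$.

Put $\pi_i=\phi_i^2$, and let $\Psi(x)=\sum_i\pi_i\log(x_i/\phi_i)$ for $x>0$. Jensen's inequality gives
$$\Psi(x)\le\log(\phi^\top x).\tag{3}$$

Fix $t$. The function $\frac12y^\top Q_ty-\sum_i\pi_i\log y_i$ attains its minimum on the open positive orthant. At the minimizer, $y_i(Q_ty)_i=\pi_i$. Hence the numbers $\theta_{ij}=y_i(Q_t)_{ij}y_j\ge0$ have row and column sums $\pi$, and
$$c(\phi^\top y)^2\le y^\top Q_ty=1 .$$
For $x>0$ we have
$$\frac{(Q_tx)_i}{\phi_i}=\frac{\phi_i}{y_i}\sum_j\frac{\theta_{ij}}{\pi_i}\,\frac{x_j}{y_j}.$$
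Take logarithms, apply Jensen's inequality to the sum, and average with weights $\pi_i$. Together with (3), this gives
$$\Psi(Q_tx)\ge\Psi(x)-2\Psi(y)\ge\Psi(x)-2\log(\phi^\top y)\ge\Psi(x)+\log c .$$
Iterating from $x=\phi$ and using (3) once more proves the claim. ∎

### 5.2. Equalizing singular values

An *invariant cone* in $\wedge^q\mathcal X$ is a nonzero closed convex cone that is mapped into itself by $\wedge^qe^{-tH_S}$ for all $S$ and all $t\ge0$. We call $q\in\{1,\dots,n-1\}$ *free* if the only invariant cone is the whole space.

**Lemma 2** *If $1,\dots,\ell-1$ are free, then (ii) holds, and so does the upper bound on $r(\beta)$ in (iii).*

*Proof.* The case $\ell=1$ is immediate, so let $\ell\ge2$.

*Step 1: connecting schedules.* We claim that there is an $R$ with the following property. For every $1\le q<\ell$ and all unit $\xi,\zeta\in\wedge^q\mathcal X$, some schedule of length $R$ has a product $U$ with
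$$\langle\zeta,(\wedge^qU)\xi\rangle=0 .$$

The closed convex cone generated by all vectors $(\wedge^qU)\xi$ is invariant, because $e^{-tH_S}=\lim_m(I-tH_S/m)^m$. It is therefore the whole space, and some $U$ makes the inner product negative. This is an open condition on $(\xi,\zeta)$. By compactness, finitely many schedules serve all pairs, and we pad them with zero steps to a common length $R$.

Replacing $\zeta$ by $-\zeta$ if needed, assume $\langle\zeta,\xi\rangle\ge0$. Take a schedule of length $R$ that makes the inner product negative, and multiply all its step sizes by $\tau\in[0,1]$. The inner product is continuous in $\tau$, nonnegative at $0$ and negative at $1$, so it vanishes somewhere.

*Step 2: doubling.* Write $\psi_i(P)=\log\|\wedge^iP\|$, with $\psi_0=0$. Given a product $P$ and $q<\ell$, the singular value decomposition gives
$$\wedge^qP=a\,\xi\zeta^\top+\Delta,\qquad\|\Delta\|=b\le a,\qquad\log(ab)=\psi_{q-1}(P)+\psi_{q+1}(P).$$
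Choose $U$ from Step 1. The term with coefficient $a^2$ in $\wedge^q(PUP)$ vanishes, so the norm is at most $2ab+b^2\le3ab$. Since $\|U\|\le1$, we obtain
$$\begin{aligned}\psi_q(PUP)&\le\psi_{q-1}(P)+\psi_{q+1}(P)+\log3,\\ \psi_i(PUP)&\le2\psi_i(P)\quad\text{for all }i.\end{aligned}\tag{4}$$

*Step 3: iteration.* Set $P_0=M^m$ and $P_{s+1}=P_sU_sP_s$, with $q$ running cyclically through $1,\dots,\ell-1$. Put $h_i^{(0)}=\sum_{j\le i}\log\nu_j$ for $0\le i\le\ell$. Obtain $h^{(s+1)}$ from $h^{(s)}$ by replacing entry $q$ with the average of its two neighbors. Induction with (4) gives
$$\psi_i(P_s)\le2^sm\,h_i^{(s)}+(2^s-1)\log3,\qquad0\le i\le\ell .$$

The recursion for $h^{(s)}$ is the Gauss–Seidel method for the positive definite system $2h_q=h_{q-1}+h_{q+1}$, with $h_0$ and $h_\ell$ fixed. It converges to the linear interpolant, so $h_1^{(s)}\to h_\ell^{(0)}/\ell=\log g_\ell$.

Fix $s$ with $h_1^{(s)}<\log(g_\ell+\eta)$. This choice does not depend on $m$. The schedule for $P_s$ has length $2^sm+(2^s-1)R$ and at most $K=2^sR$ non-full iterations. Given a large $k$, take the largest $m$ that fits and append fewer than $2^s$ full iterations. Then $\log\|P\|\le kh_1^{(s)}+O(1)$, which proves (ii).

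*Step 4: constant step size.* Repeat Steps 1–3 with products of the flows $e^{-tH_S}$, starting from $P_0=e^{-mH_{\mathcal V}}$. Total duration now replaces length, $\tau$ scales the durations, and $-\gamma_j$ replaces $\log\nu_j$. Let $\bar\gamma=(\gamma_1+\dots+\gamma_\ell)/\ell$ and $0<\eta<\bar\gamma$. We obtain a finite product of flows with some total duration $T>0$ and norm less than $e^{-T(\bar\gamma-\eta)}$.

Replace each factor $e^{-tH_S}$ by $(I-\beta H_S)^{\lfloor t/\beta\rfloor}$. For small $\beta$ the strict inequality persists, and the length is at most $T/\beta$. Hence $r(\beta)\le e^{-\beta(\bar\gamma-\eta)}$ for all small $\beta$. ∎

The lower bound in (iii) follows from (i) applied with $\bar\beta=\beta$. For each theorem it therefore suffices to prove (i) for every admissible $\bar\beta$, and to show that $1,\dots,\ell-1$ are free.

We prove freeness as follows. Let $H$ be a nonnegative combination of the $H_S$ whose $q$ smallest eigenvalues are strictly below the others. We call a unit exterior product $\omega$ of the corresponding eigenvectors, with either sign, a *pivot*. By the Lie product formula, an invariant cone $\mathcal K$ is preserved by $\wedge^qe^{-tH}$. After normalization, this matrix tends to $\omega\omega^\top$ as $t\to\infty$. Hence
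$$\xi\in\mathcal K\ \Longrightarrow\ \langle\omega,\xi\rangle\,\omega\in\mathcal K\quad\text{for every pivot }\omega.\tag{5}$$
In particular, if $\mathcal K$ spans the space, it contains every pivot with at least one sign.

### 5.3. Proof of Theorem 1

**Lower bound.** In this part, let $C=I-\beta H_S$ act on all of $\mathbb R^N$. It is nonnegative and positive definite, and its off-diagonal entries vanish outside $E$. We claim that $\wedge^{\ell+1}C$ becomes nonnegative after conjugation by a diagonal sign matrix that does not depend on $S$ or $\beta$.

*Branching and not bipartite.* Here $\wedge^NC=\det C>0$.

*Branching and bipartite.* Let $\Sigma$ be the diagonal sign matrix of the bipartition. Then $\Sigma H_S\Sigma$ is nonnegative. So is $\Sigma C^{-1}\Sigma=\sum_{t\ge0}(\beta\Sigma H_S\Sigma)^t$, where the series converges by (2). The minor of $C$ that omits row $i$ and column $j$ equals $(-1)^{i+j}(C^{-1})_{ji}\det C$. The signs $(-1)^i\Sigma_{ii}$ therefore work.

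*Path or cycle.* Number the nodes consecutively. Expand a minor with rows $\mathcal I$ and columns $\mathcal J$ as a sum over bijections $\mathcal I\to\mathcal J$. A bijection with a nonzero term consists of disjoint directed paths in $\mathcal G$, leading from $\mathcal I\setminus\mathcal J$ to $\mathcal J\setminus\mathcal I$, and a permutation of the remaining set $\mathcal I_0\subseteq\mathcal I\cap\mathcal J$.

Fix the paths and sum over these permutations. The result is the product of three factors:

- the entries of $C$ along the paths, which are nonnegative;
- the principal minor of $C$ on $\mathcal I_0$, which is positive;
- the sign of the bijection that shifts along the paths and fixes $\mathcal I_0$.

The last bijection can be realized by sliding tokens, one at a time, to adjacent vacant nodes. On a path this preserves their order. On a cycle it preserves their cyclic order, and a cyclic rotation of $\ell+1=3$ tokens is even. The sign is thus $+1$, and the claim follows.

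By (2), $C^{\otimes(\ell+1)}\succeq M^{\otimes(\ell+1)}$, and restriction to antisymmetric tensors gives $\wedge^{\ell+1}C\succeq\wedge^{\ell+1}M\succ0$. So Lemma 1 applies to the conjugated exterior powers. On $\mathbb R^N$, a schedule acts as $1\oplus P$ with $\|P\|\le1$. Therefore
$$\|P\|^\ell\ge\sigma_1(P)\cdots\sigma_\ell(P)=\|\wedge^{\ell+1}(1\oplus P)\|\ge(\nu_1\cdots\nu_\ell)^k,$$
which is (i).

**Freeness.** Return to the coordinates $x$, with inner product $\langle x,y\rangle=\sum_iA_ix_iy_i$, and write $A(S)=\sum_{i\in S}A_i$. Then $\mathcal X$ consists of the vectors with weighted mean zero.

Consider a partition of $\mathcal V$ into $q+1$ connected parts. The vectors in $\mathcal X$ that are constant on each part form a $q$-dimensional space. This space is the kernel of the sum of $H_{\{i,j\}}$ over the edges inside the parts, so it defines a pivot.

Fix a spanning tree $\mathcal T$. For a set $F$ of $q$ tree edges, let $X_F$ and $\omega_F$ be the space and the pivot given by the components of $\mathcal T-F$. Differences across tree edges are linear coordinates on $\mathcal X$, and the $X_F$ are the coordinate subspaces. Hence the $\omega_F$ form a basis of $\wedge^q\mathcal X$.

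Let $F_0$ be a set of $q-1$ tree edges, and let $D$ be the component of a node $c$ in $\mathcal T-F_0$. For a tree edge $e\notin F_0$ at $c$, let $D_e\subset D$ be the part that $e$ separates from $c$, and put
$$b_e=\mathbf 1_{D_e}-\frac{A(D_e)}{A(D)}\mathbf 1_D .$$
This vector lies in $X_{F_0\cup\{e\}}$ and is orthogonal to $X_{F_0}$. So $\omega_{F_0\cup\{e\}}=\pm\omega_{F_0}\wedge b_e/\|b_e\|$, with $\omega_\emptyset=1$. For two such edges $e\ne e'$, the sets $D_e$ and $D_{e'}$ are disjoint, and
$$\langle\omega_{F_0}\wedge b_e,\ \omega_{F_0}\wedge b_{e'}\rangle=\langle b_e,b_{e'}\rangle=-\frac{A(D_e)A(D_{e'})}{A(D)}<0.\tag{6}$$

Any two sets $F,F'$ are linked by moves that replace one edge with an adjacent unused edge. To see this, take a path in the line graph of $\mathcal T$ from $e\in F\setminus F'$ to $e'\in F'\setminus F$. Advance the members of $F$ along it, beginning with the one nearest to $e'$. The net effect is to replace $e$ by $e'$.

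Now let $\mathcal K$ be an invariant cone. By (5), it contains some $\omega_F$ with one sign. By (5), (6) and the moves above, it contains every $\omega_F$ with at least one sign, so it spans the space.

Suppose that there is a *negative loop*, meaning pivots $\omega_1,\dots,\omega_s$ with
$$\langle\omega_1,\omega_2\rangle\langle\omega_2,\omega_3\rangle\cdots\langle\omega_s,\omega_1\rangle<0 .$$
Applying (5) around the loop shows that $\mathcal K$ contains both $\omega_1$ and $-\omega_1$. It then contains both signs of some $\omega_F$, hence both signs of every $\omega_F$, and it is the whole space. It remains to exhibit negative loops.

*Branching network, $q\le N-3$.* Choose $\mathcal T$ to contain three edges at one node. Choose $F_0$ among the other $N-4$ tree edges. By (6), the three resulting pivots form a negative loop.

*Cycle, $q=1$.* Each partition into $\{i\}$ and $\mathcal V\setminus\{i\}$ has connected parts. Its pivot is proportional to $\mathbf 1_{\{i\}}-(A_i/A(\mathcal V))\mathbf 1_{\mathcal V}$. Any three of these vectors have pairwise negative inner products.

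*Non-bipartite network, $q=N-2$.* Each edge $\{i,j\}$ gives the pivot of the hyperplane $x_i=x_j$. Under the isometry $\wedge^{n-1}\mathcal X\cong\mathcal X$, this pivot is proportional to the normal vector $e_i/A_i-e_j/A_j$. Orient an odd cycle. The normals of two consecutive edges that meet at $j$ have inner product $-1/A_j$. There is an odd number of these factors, so the loop is negative.

In every case, $1,\dots,\ell-1$ are free. ∎

### 5.4. Proof of Theorem 2

(a) In a common eigenbasis of the $B_i$, all matrices $I-\beta H_S$ are nonnegative. Lemma 1 and (2) give (i) with $\ell=1$.

(b) By (2), $\|P\|^n\ge\det P\ge(\det M)^k$, which is (i). We show that every $q\le n-1$ is free.

Use the orthonormal basis $u_i^s=e_i\otimes v_i^s$. In this basis, $H_{\{i\}}$ is diagonal, with entries $0<h_i^1<\dots<h_i^d$ at node $i$ and zero elsewhere. The diagonal blocks of $H_{\mathcal V}$ are diagonal. For $\{i,j\}\in E$, the entry of $-H_{\mathcal V}$ between $u_i^s$ and $u_j^{s'}$ is a positive multiple of $\langle v_i^s,v_j^{s'}\rangle\neq0$.

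*Irreducibility.* Suppose that a subspace of $\wedge^q\mathcal X$ is preserved by all $\wedge^qe^{-tH_S}$. The matrices $X$ for which $\frac{d}{dt}\wedge^qe^{tX}\big|_{t=0}$ preserves it form a Lie algebra that contains every $H_S$.

Let $D=\sum_it_iH_{\{i\}}$. For generic $t_i$, the numbers $t_ih_i^s-t_jh_j^{s'}$ with $i\ne j$ are distinct and nonzero. They are the eigenvalues of $X\mapsto[D,X]$ on the corresponding matrix units. Applying polynomials in this map to $H_{\mathcal V}$ therefore isolates every matrix unit between neighboring nodes.

Since $\mathcal G$ is connected, these units generate $\mathfrak{sl}_n(\mathbb R)$, which acts irreducibly on $\wedge^q\mathbb R^n$. The subspace is thus zero or everything. For an invariant cone $\mathcal K$, this applies to both $\mathcal K-\mathcal K$ and $\mathcal K\cap(-\mathcal K)$. So $\mathcal K$ spans the space, and it suffices to find a line in $\mathcal K$.

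*Pivots and moves.* For integers $0\le m_i\le d$ with sum $q$, the vector $\omega_m=\bigwedge_i\bigwedge_{s\le m_i}u_i^s$ is a pivot. Indeed, choose $t_i>0$ so that $t_ih_i^s$ is below $1$ for $s\le m_i$ and above $1$ for $s>m_i$.

Suppose that $\omega=\theta\wedge u_i^s$ and $\omega'=\theta\wedge u_j^{s'}$ are two such pivots, up to sign, and that $\{i,j\}\in E$. Then
$$\langle\omega',(\wedge^qe^{-tH_{\mathcal V}})\omega\rangle=-t\langle u_j^{s'},H_{\mathcal V}u_i^s\rangle+O(t^2).$$
Taking $t$ small and using (5), we obtain
$$\omega\in\mathcal K\ \Longrightarrow\ \operatorname{sign}\langle v_i^s,v_j^{s'}\rangle\;\omega'\in\mathcal K.\tag{7}$$

*Case $q=1$.* Applying (7) to the pivots $u_i^1$ around the cycle in (C2) reverses the sign.

*Case $2\le q\le n-2$.* Let node $c$ have neighbors labeled $1,2,3$. Choose $m$ with sum $q-2$ and with $m_i<d$ at these four nodes, and write $u_i=u_i^{m_i+1}$. Apply (7) along the following exchange, which also appears in [10], with each term multiplied on the left by $\omega_m$:
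$$u_1\wedge u_2\to u_c\wedge u_2\to u_3\wedge u_2\to u_3\wedge u_c\to u_3\wedge u_1\to u_c\wedge u_1\to u_2\wedge u_1 .$$
Each of the three edges is used twice, so the signs from (7) cancel. The last vector is the negative of the first.

*Case $q=n-1$.* Under $\wedge^{n-1}\mathcal X\cong\mathcal X$, the matrix $\wedge^{n-1}e^{-tH}$ becomes a positive multiple of $e^{tH}$, and the pivots $\omega_m$ become $\pm u_i^d$. Thus (7) holds for the vectors $u_i^d$ with the opposite sign. Going around the cycle in (C3) reverses the sign.

In each case, $\mathcal K$ contains a line. ∎

## 6. AN EXAMPLE WITHOUT DAMPING

Theorem 1 uses damping and does not bound the initial delay. On the following network, both limitations can be removed. The *barbell* consists of a left and a right clique, each with $m$ nodes, joined by one edge from a left node $u$ to a right node $v$. Thus $N=2m$. Every edge has weight $w=1/(2m)$. For $m\ge4$ we have $\lambda_N(W)\ge1-w(m+2)\ge1/4$.

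**Theorem 3** *Consider the first order method on the barbell, with $\alpha=0$ and $\beta_k\equiv1$. Let $m$ be odd and sufficiently large, and let $0<\epsilon\le1/2$. The fully working network needs $\Theta(N^2\log(1/\epsilon))$ iterations to reach $\|P\|\le\epsilon$. The shortest idling schedule that does so has length $\Theta(N^2+\log(1/\epsilon))$. All constants are absolute.*

*Proof.* Let $x^\circ$ equal $1$ on the left clique and $-1$ on the right, and put $\phi=x^\circ/\sqrt{2m}$. For a run started at $x^\circ$, let $s$ be the sum over the left clique. The sum over the right clique is then $-s$, and $\phi^\top P\phi=s/m$. All entries stay in $[-1,1]$. The sum $s$ changes only when $u$ and $v$ both work, and then it changes by $-w(x_u-x_v)$.

If $S$ contains $u$ and $v$, then bounding $(x_i-x_u)^2$ by $2(x_i-x_v)^2+2(x_v-x_u)^2$ on the right clique gives
$$\sum_{i\in S}(x_i-x_u)^2\le\frac{2m}{w}\,x^\top\mathcal L_Sx=4m^2\,x^\top\mathcal L_Sx .\tag{8}$$

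*Full network and lower bound.* By (8) and $\phi^\top\mathcal L_{\mathcal V}\phi=1/m^2$, we have $1/(4m^2)\le1-\lambda_2(W)\le1/m^2$. This proves the first claim. For any schedule, $s$ drops by at most $2w$ per iteration, so $\|P\|\ge1-k/m^2$. Also $\|P\|\ge4^{-k}$ by (2). These two inequalities prove the lower bound.

For the upper bound, let $t\ge1$. We construct a schedule of length $O(m^2+t)$ whose product $U$ satisfies $|\phi^\top U\phi|\le2^{-t}$. Split the left clique into $\{u\}$ and two sets $Y,Z$ of size $(m-1)/2$. Our run from $x^\circ$ will keep common values $y$ on $Y$ and $z$ on $Z$. Put $h=(y-z)/2$.

*Phase 1: crossing.* First keep $Y$ idle while all other nodes work for $24m^2$ iterations. By (8), the working nodes' deviation from their mean then has norm at most $e^{-6}\sqrt{2m}$. So the average over any $(m-1)/2$ or more working nodes is within $0.01$ of that mean, which equals $-(m-1)/(3m+1)$. For large $m$, this gives $z\le-0.3$ and $s>0$.

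Next keep only $Z$ idle. The working nodes now have mean $-z(m-1)/(3m+1)\ge0.09$. By the same estimate, the right clique's sum becomes positive within $24m^2$ iterations. Stop at the first time when $s\le0$. Then $|s|\le2w$ and $y+z=2(s-x_u)/(m-1)=O(1/m)$. Hence $1/5\le h\le1$, and
$$h>0,\qquad|x_u|,|x_v|\le5h,\qquad|s|\le10wh .\tag{9}$$

*Phase 2: refinement.* We show that a round of at most 55 iterations preserves (9) and multiplies $h$ by at most $2/3$. Assume $s\ge0$; the other case follows by negating $x$ and exchanging $Y$ with $Z$. Put $h'=h/2$, where $h$ is the value at the start of the round. The estimates on node values below hold up to additive errors $O(h/m)$. To this accuracy, (9) gives $y=h$ and $z=-h$, and both clique means are zero.

1. Activate the left clique once, and then the right clique six times. A clique iteration halves the deviations from the clique mean. Now $y=h'$, $z=-h'$, $|x_u|\le5h'$ and $|x_v|\le0.16h'$.
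2. Activate $Y\cup\{u\}$ twelve times. Each iteration multiplies $x_u-y$ by $1-w(m+1)/2\in(0,3/4]$ and moves $y$ by $O(h/m)$. Now $|x_u-h'|\le6(3/4)^{12}h'\le0.2h'$.
3. So far $s$ is unchanged, so $0\le s\le20wh'$. Activate $\{u,v\}$ while $s>2wh'$. Over 36 such iterations, $x_u$ and $x_v$ move by $O(h/m)$, so each iteration lowers $s$ by an amount between $wh'/2$ and $3wh'/2$. This stage therefore ends within 36 iterations, with $0\le s\le2wh'$.

The new value of $h$ is $h'(1+O(1/m))$, and (9) holds again for large $m$. After $2t$ rounds, $h\le(4/9)^t$, and so $|\phi^\top U\phi|=|s|/m\le2^{-t}$.

*All initial points.* The schedule just constructed is a fixed sequence of working sets. Let $Q$ be the product of one left-clique and one right-clique iteration. On $\mathcal X$,
$$Q^t=\phi\phi^\top+2^{-t}(I-\phi\phi^\top).$$
It follows that
$$\|Q^tUQ^t\|\le|\phi^\top U\phi|+2\cdot2^{-t}\le3\cdot2^{-t}.$$
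This schedule has length at most $48m^2+114t$. Taking $t=\lceil\log_2(3/\epsilon)\rceil$ completes the proof. ∎

## 7. CONCLUSION

Designed idling can reduce the number of iterations, even though no single iteration with idle nodes does better than a full one. With a positive definite iteration matrix and damped steps, the optimal consensus factor is a geometric mean of eigenvalues. The number of eigenvalues in the mean depends only on $N$ and on whether the network is a path, a cycle, another bipartite graph, or none of these. For quadratic costs with a common minimizer, both extremes occur, depending on the eigenvectors of the Hessians.

Three questions remain open: the exact factor for a fixed step size that is not small, the length of the initial delay on general networks, and whether a comparable gain is possible when the local minimizers differ.
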